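# Shuffle the Units: Short Proofs of Minimax Optimality in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of the two main results of Bai (2020) on minimax experimental design under permutation invariance. First, the optimality of complete randomization follows from a single inequality, whether the estimator is given or is a linear estimator chosen together with the design. The inequality holds because it does not matter whether the designer or nature shuffles the units. Second, the optimality of the Neyman allocation with the difference in means needs no symmetrization at all: one least favorable distribution and the Cauchy–Schwarz inequality suffice. The same method solves the block model. There it shows that the weights across blocks stated by Bai are not optimal in general, and it yields the correct ones.

KEYWORDS: Complete randomization, least favorable distribution, Neyman allocation

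JEL classification codes: C13, C90, C93

## 1 Introduction

This paper simplifies the proofs of the two main results of Bai (2020). Both concern an experiment in which the set of possible outcome distributions is closed under a group of permutations of the units. The first, his Theorem 2.1, says that uniform randomization over the group is minimax for any assignment, invariant estimator and quasiconvex criterion. The second, his Theorems 3.1–3.3, optimizes jointly over the design and a linear estimator, and arrives at Neyman allocations and differences in means. My theorems carry the same numbers as his. All comparisons refer to the version of October 25, 2020; I have not checked them against the published version, Bai (2023).

Bai averages over the group twice, once for distributions of the risk and once for quadratic forms. To obtain the explicit optimum, he then computes the second moments of a randomly permuted outcome table, expands the risk into five sums, and treats the worst case separately according to the size of the weights.

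I make two changes. First, I regard an assignment and an estimator together as one function of the table of potential outcomes. Randomizing then means shuffling the rows of that table, and one inequality, (10) below, gives the optimality of complete randomization in both Theorem 2.1 and Theorem 3.1. Second, I never compute the maximum risk of a competing scheme. I bound it from below at one distribution under which the units in a block are identical, so that permutations have no effect. The proof of Theorem 3.2 then takes two short paragraphs and uses neither Theorem 3.1 nor any moments of a random permutation.

Theorems 2.1, 3.1 and 3.2 are proved in full generality. Bai's Theorem 3.3 is false as stated, because its weights omit the products of the biases of different blocks. I give a counterexample and prove the corrected theorem, which retains his other conclusions.

Averaging over a finite group is classical; see Blackwell and Girshick (1954). Its use to justify randomized experiments is developed by Wu (1981), Li (1983) and Hooper (1989), and Li already treats both the distribution of the risk and linear estimators. Kallus (2018, 2021) and Zhao (2024) give symmetry arguments for the mean squared error of the difference in means. Inequality (10) is a form of this old idea, so for Theorems 2.1 and 3.1 I claim a more economical proof and no new principle. For Theorems 3.2 and 3.3 the route differs from Bai's, which is the only earlier one I know. Least favorable distributions are themselves standard, and Donoho (1994) uses hardest subproblems for linear estimation. For a fixed design, the block weights solve a problem of the type studied by Sacks and Ylvisaker (1978). Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) also optimize over designs and estimators, but for bounded outcomes, where the answer is different.

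Section 2 states the result for a given estimator, and Section 3 those for the joint problem. Section 4 sums up. The proofs are in Appendix A, and they rely only on the two elementary lemmas proved in Appendix B.

## 2 Randomization with a Given Estimator

Everything is conditional on the covariates, which I suppress. Unit $i\in\{1,\dots,n\}$ has potential outcomes

$$Y_i(a)=\mu_a+U_i(a),\qquad U_i(a)=m_i(a)+\epsilon_i(a),\qquad a\in\{0,1\}. \tag{1}$$

The $m_i(a)$ are constants, and the errors have mean zero and are independent across units. Let $W$ and $U$ be the $n\times2$ tables with entries $Y_i(a)$ and $U_i(a)$. A *state* is a pair $s=(\mu,P)$, where $P$ is the law of $U$. The set of possible states is $S$. An assignment $A\in\{0,1\}^n$ reveals the vector $W[A]=(Y_i(A_i))_{i\le n}$.

Let $H$ be a group of permutations of the units. It acts on vectors and on the rows of tables by $(\pi x)_i=x_{\pi^{-1}(i)}$. The state $\pi s$ is obtained from $s$ by replacing the law of $U$ with that of $\pi U$. Thus $W$ has the same law under $\pi s$ as $\pi W$ has under $s$.

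Fix an assignment $A$, an estimator $\delta$ and a loss $L$. The risk of using the assignment $\pi A$ is

$$r(\pi;s)=E_s\,L\big(s,\delta(\pi A,W[\pi A])\big).$$

A *randomization scheme* is a random element $\mathbf G$ of $H$. *Complete randomization* is the uniform element $\mathbf H$, which is always drawn independently of everything else. A scheme is judged by a functional $f$ of the distribution of $r(\mathbf G;s)$. I write $f(X)$ for the value of $f$ at the law of $X$. The assumptions are Bai's.

**Assumption 2.1.** If $s\in S$ and $\pi\in H$, then $\pi s\in S$.

**Assumption 2.2.** For all $\pi\in H$, assignments $A$ and $y\in\mathbb R^n$, we have $\delta(\pi A,\pi y)=\delta(A,y)$.

**Assumption 2.3.** For all $\pi\in H$ and $s\in S$, we have $L(\pi s,\cdot)=L(s,\cdot)$.

**Assumption 2.4.** $f$ is quasiconvex: its value at a mixture of two distributions is at most the larger of its values at the two. By induction, the same holds for any finite mixture.

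**Theorem 2.1.** *Under Assumptions 2.1–2.4, every randomization scheme $\mathbf G$ satisfies*

$$\sup_{s\in S}f(r(\mathbf H;s))\le\sup_{s\in S}f(r(\mathbf G;s)). \tag{2}$$

**Remark 2.1.** The proof does nothing more than exhibit the law of $r(\mathbf H;s)$ as a mixture of the laws of $r(\mathbf G;s')$, $s'\in S$. The theorem itself implies that such a mixture exists. To see this, apply it to the quasiconvex functional that equals $0$ on the convex hull of those laws and $1$ elsewhere. ■

## 3 Joint Choice of Design and Estimator

Now let $S=\mathbb R^2\times\mathcal P$, where $\mathcal P$ is a set of laws of $U$. The target is $\tau'\mu=\tau_0\mu_0+\tau_1\mu_1$, and the loss is squared error. An *estimation scheme* is a random pair $(A,\beta)\in\{0,1\}^n\times\mathbb R^n$, independent of $W$, with estimate $\sum_i\beta_iY_i(A_i)$. Bai includes a random permutation as a third component. The joint law is unrestricted, so that permutation can be absorbed into $(A,\beta)$.

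Encode a scheme by the random table $c$ with entries $c_i(a)=\beta_iI\{A_i=a\}$, which is $\mathbf A'\beta$ in Bai's notation. The estimate is the entrywise inner product $\langle c,W\rangle$. The complete randomization of the scheme is $(\mathbf HA,\mathbf H\beta)$, whose table is $\mathbf Hc$. The designer's problem is

$$\min_c R(c),\qquad R(c)=\sup_{\mu\in\mathbb R^2,\,P\in\mathcal P}E\big[(\langle c,W\rangle-\tau'\mu)^2\big]. \tag{3}$$

Assumption 2.1 now takes the following form.

**Assumption 3.1.** If the law of $U$ is in $\mathcal P$, so is the law of $\pi U$ for each $\pi\in H$.

Put $J(c)=\sup_{P\in\mathcal P}E[\langle c,\mathbf HU\rangle^2]$. The nonrandom tables $x$ with $J(x)<\infty$ form a linear space $C$, since $J$ is homogeneous and $J(x+y)\le2J(x)+2J(y)$. Let $Q$ be the orthogonal projection onto $C$. Bai's reduced problem, his (11)–(14), is

$$\min_c J(Qc)\quad\text{subject to}\quad Qc=c,\quad \sum_ic_i(0)=\tau_0,\quad\sum_ic_i(1)=\tau_1\quad\text{a.s.} \tag{4}$$

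**Theorem 3.1.** *Under Assumption 3.1, every estimation scheme satisfies*

$$R(c)\ \ge\ R(\mathbf Hc)=\begin{cases}J(Qc)&\text{if $c$ is feasible in (4),}\\ \infty&\text{otherwise.}\end{cases} \tag{5}$$

*Consequently (3) and (4) have the same value, and completely randomizing a solution of (4) gives a solution of (3). If the value is finite, every solution of (3) also solves (4).*

For the rest of the section let $\tau=(-1,1)'$, so that the target is the average treatment effect. Given $n\ge2$ and $\bar\sigma_0,\bar\sigma_1\ge0$, define

$$v=\min\left\{\frac{\bar\sigma_0^2}{n_0}+\frac{\bar\sigma_1^2}{n_1}:\ n_0,n_1\text{ positive integers},\ n_0+n_1=n\right\}, \tag{6}$$

and call a minimizer a *Neyman allocation*. By Cauchy–Schwarz the objective is at least $(\bar\sigma_0+\bar\sigma_1)^2/n$, with equality at $n_a=n\bar\sigma_a/(\bar\sigma_0+\bar\sigma_1)$. So the formula of Neyman (1934), which Bai uses, gives a minimizer whenever it gives positive integers.

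**Theorem 3.2.** *Let $\mathcal P$ consist of all laws in (1) with $|m_i(a)|\le K_a$ and $\operatorname{Var}\epsilon_i(a)\le\bar\sigma_a^2$ for all $i$ and $a$. The value of (3) is $v+(K_0+K_1)^2$. It is attained by the difference in means $\bar Y_1-\bar Y_0$ under any design whose group sizes form a Neyman allocation, and in particular under complete randomization with those sizes.*

**Remark 3.1.** For this class a fixed assignment is minimax too. Complete randomization therefore gives a solution of (3), but in general not the only one. ■

Next, partition the units into blocks $b=1,\dots,B$ of sizes $n(b)\ge2$. Let $\mathcal P$ consist of all laws in (1) such that, for $i$ in block $b$,

$$m_i(a)=\gamma_b+\tilde m_i(a),\qquad|\tilde m_i(a)|\le K_a(b),\qquad\operatorname{Var}\epsilon_i(a)\le\bar\sigma_a(b)^2, \tag{7}$$

where $\gamma\in\mathbb R^B$ is unrestricted. This is the class in Bai's (17). Excluding blocks of one unit loses nothing, since the proof shows that a finite risk forces their weights to vanish. Let $v_b$ be the quantity (6) for block $b$, let $k_b=K_0(b)+K_1(b)$, and define

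$$F(t)=\sum_bv_bt_b^2+\Big(\sum_bk_bt_b\Big)^2. \tag{8}$$

**Theorem 3.3.** *Let $\mathcal P$ be given by (7), and let $t^*$ minimize $F$ over the simplex $\{t\ge0:\sum_bt_b=1\}$. The value of (3) is $F(t^*)$. It is attained by the weighted average of within-block differences in means*

$$\sum_bt_b^*(\bar Y_{1,b}-\bar Y_{0,b})$$

*under any design with a Neyman allocation in each block, and in particular under complete randomization within blocks with those sizes. If every $v_b>0$, then $t_b^*$ is proportional to $(1-\eta k_b)_+/v_b$, where $x_+=\max(x,0)$ and $\eta$ is the unique solution of*

$$\eta=\sum_bk_b(1-\eta k_b)_+/v_b. \tag{9}$$

**Remark 3.2.** Bai's (31) has $\sum_bk_b^2t_b^2$ in place of the last term of (8). His weights are accordingly proportional to $1/(v_b+k_b^2)$. The two objectives agree when at most one $k_b$ is nonzero, but in general the biases of different blocks can reinforce each other.

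For a counterexample, take two blocks of sizes $2$ and $4$, with $K_a(b)=\bar\sigma_a(b)=1$ throughout. Then $(v_1,v_2)=(2,1)$ and $k_1=k_2=2$, and Bai's weights are $(5/11,6/11)$. When $\tilde m_i(1)=1$, $\tilde m_i(0)=-1$ and all variances equal one, his scheme has risk $4+86/121>4.71$. With the weights $(1/3,2/3)$, the absolute bias is at most $2$ and the variance is at most $2/3$ in every state, so the risk never exceeds $4+2/3<4.67$. ■

## 4 Conclusion

Bai's results rest on two separate facts. Shuffling the units cannot raise the maximum risk, because nature could have shuffled them already. Under bounds on means and variances, there is a least favorable distribution that treats the units of a block alike, and it determines the allocation and the estimator. Keeping the two facts apart removes the matrix calculations, and it also gives the minimax values, the integer allocations and the correct block weights.

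## Appendix A Proofs of the Theorems

### A.1 Proof of Theorem 2.1

For a real function $d$ of the table $W$, let $\rho(d;s)=E_sL(s,d(W))$. By the definition of $\pi s$ and Assumption 2.3, $\rho(d\circ\pi;s)=\rho(d;\pi s)$. So for any random function $D$ chosen by the designer and any $s\in S$,

$$f\big(\rho(D\circ\mathbf H;s)\big)=f\big(\rho(D;\mathbf Hs)\big)\le\max_{\pi\in H}f\big(\rho(D;\pi s)\big)\le\sup_{s'\in S}f\big(\rho(D;s')\big). \tag{10}$$

The first inequality is Assumption 2.4, applied to the mixture obtained by conditioning on $\mathbf H$. The second is Assumption 2.1.

Take $d(W)=\delta(A,W[A])$ and $D=d\circ\mathbf G^{-1}$. Assumption 2.2 gives $\delta(\pi A,W[\pi A])=d(\pi^{-1}W)$, and hence $r(\pi;s)=\rho(d\circ\pi^{-1};s)$. The right side of (10) is therefore the right side of (2). The left side is $f(r(\mathbf H;s))$, because $\mathbf G^{-1}\mathbf H$ and $\mathbf H^{-1}$ are both uniform on $H$. ■

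### A.2 Proof of Theorem 3.1

Apply (10), which did not use Assumption 2.2, with $D=\langle c,\cdot\rangle$ and with $f$ the mean of a distribution on $[0,\infty]$. Since $\langle c,\mathbf HW\rangle=\langle\mathbf H^{-1}c,W\rangle$ and $\mathbf H^{-1}$ is uniform, this gives $R(\mathbf Hc)\le R(c)$.

The error of a scheme $c$ is

$$\langle c,W\rangle-\tau'\mu=\sum_a\mu_a\Big(\sum_ic_i(a)-\tau_a\Big)+\langle c,U\rangle, \tag{11}$$

and $\mathbf Hc$ has the same column sums as $c$. So $R(\mathbf Hc)=J(c)$ whenever those sums are $\tau_0,\tau_1$ a.s. This gives the first case of (5). Conversely, suppose $R(\mathbf Hc)<\infty$. Lemma B.1 with $\lambda=\mu_a$ shows that the column sums are $\tau_0,\tau_1$ a.s. Then $J(c)<\infty$, so $Qc=c$ a.s. by Lemma B.2, and $c$ is feasible. This proves (5). The remaining claims follow because $\mathbf Hc$ is itself an estimation scheme. ■

### A.3 Proof of Theorem 3.2

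Given any assignment with a Neyman allocation, the difference in means has absolute bias at most $K_0+K_1$ and variance at most $v$, in every state. Its maximum risk is thus at most $v+(K_0+K_1)^2$.

Now take any scheme with finite maximum risk. By (11) and Lemma B.1, its weights a.s. sum to $1$ over the treated units and to $-1$ over the controls. In particular, both groups are nonempty. Choose a state with $m_i(1)=K_1$, $m_i(0)=-K_0$ and all variances at their bounds. Given $(A,\beta)$, with group sizes $n_0$ and $n_1$, the bias is exactly $K_0+K_1$. By Cauchy–Schwarz the variance is

$$\bar\sigma_0^2\sum_{i:A_i=0}\beta_i^2+\bar\sigma_1^2\sum_{i:A_i=1}\beta_i^2\ \ge\ \frac{\bar\sigma_0^2}{n_0}+\frac{\bar\sigma_1^2}{n_1}\ \ge\ v. \tag{12}$$

Averaging over $(A,\beta)$ shows that the risk in this state is at least $v+(K_0+K_1)^2$. ■

### A.4 Proof of Theorem 3.3

Write $V=F(t^*)$ and $\kappa=\sum_bk_bt_b^*$. Given any assignment with a Neyman allocation in each block, the proposed estimator has absolute bias at most $\kappa$ and variance at most $\sum_bv_b(t_b^*)^2$. Its maximum risk is thus at most $V$.

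To find a least favorable state, differentiate $F$ at $t^*$ toward the $b$th vertex of the simplex. This gives $v_bt_b^*+\kappa k_b\ge V$. The $t^*$-weighted average of the left sides is $V$, so equality holds whenever $t_b^*>0$. When $t_b^*=0$, we have $0\le V\le\kappa k_b$. Hence there are numbers $\theta_b\in[0,1]$, equal to $1$ whenever $t_b^*>0$, such that

$$v_bt_b^*+\kappa\theta_bk_b=V\quad\text{for all }b. \tag{13}$$

Choose a state with all variances at their bounds and, for $i$ in block $b$, with $\tilde m_i(1)=\theta_bK_1(b)$ and $\tilde m_i(0)=-\theta_bK_0(b)$.

Take any scheme with finite maximum risk, and let $t_b$ be the sum of its weights over the treated units of block $b$. The $t_b$ may be random and of either sign. Apply Lemma B.1 to (11), with $\lambda=\mu_1$ and with $\lambda=\gamma_b$. It shows that, almost surely, $\sum_bt_b=1$ and the control weights in block $b$ sum to $-t_b$.

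Given $(A,\beta)$, block $b$ contributes $\theta_bk_bt_b$ to the bias. As in (12), it contributes at least $v_bt_b^2$ to the variance; this also holds if one of its groups is empty, since then $t_b=0$. The conditional risk is therefore at least

$$\tilde F(t)=\sum_bv_bt_b^2+\Big(\sum_b\theta_bk_bt_b\Big)^2.$$

The function $\tilde F$ is convex and equals $V$ at $t^*$. By (13), each of its partial derivatives there is $2V$. So $\tilde F(t)\ge V+2V\sum_b(t_b-t_b^*)=V$, and averaging over $(A,\beta)$ gives the lower bound.

Finally, suppose every $v_b>0$, so that $V>0$. The first-order conditions above say that $t_b^*=V(1-\eta k_b)_+/v_b$, with $\eta=\kappa/V$. Multiplying by $k_b/V$ and summing gives (9). Its solution is unique because its right side is nonincreasing in $\eta$. ■

## Appendix B Auxiliary Lemmas

**Lemma B.1.** *Let $X$ and $Z$ be real random variables with $E[(X+\lambda Z)^2]\le M<\infty$ for all $\lambda\in\mathbb R$. Then $Z=0$ a.s.*

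*Proof.* For every $\lambda$, we have $\lambda^2E[Z^2]\le2E[(X+\lambda Z)^2]+2E[X^2]\le4M$. ■

The second lemma serves only to recover Bai's constraint $Qc=c$, which it shows to be automatic when $J(c)$ is finite.

**Lemma B.2.** *If an estimation scheme satisfies $J(c)<\infty$, then $c\in C$ a.s.*

*Proof.* A nonnegative quadratic form is a sum of squares of linear forms. So there are nonrandom tables $x_1,\dots,x_{2n}$ such that, for every table $u$,

$$E\left[\frac{\langle c,u\rangle^2}{1+\langle c,c\rangle}\right]=\sum_j\langle x_j,u\rangle^2.$$

Integrating over the law of $u=\mathbf HU$, which is independent of $c$, gives $J(x_j)\le J(c)<\infty$. Hence every $x_j$ lies in $C$. For $u\perp C$ the right side then vanishes, so $\langle c,u\rangle=0$ a.s. Apply this to a basis of $C^\perp$. ■
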